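# Approximate saddle points of convex–concave functions with outlier noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider computing a saddle point of a continuous convex–concave function on a known product $Z\subset\mathbb R^d$ of two convex bodies. The function is given by a value oracle that is exact except on an unknown set of volume $V$, where it is arbitrary. De, Khanna, Li and NikpeySalekde introduced this noise model and treated the minimization of smooth, strongly convex functions. We treat two-player zero-sum games, with no assumption of smoothness, strong convexity or Lipschitz continuity.

For any $\epsilon>0$, our algorithm finds with probability $0.99$ a pair of strategies whose $\epsilon$-profitable deviations have volume at most $\mathrm{poly}(d,\log(\mathrm{vol}\,Z/V))\cdot V$. Volume $V/5$ is unavoidable in the worst case, even with unlimited queries. The number of queries is $\mathrm{poly}(d,\log(\mathrm{vol}\,Z/V))$, independently of the function and of $\epsilon$. The number of real arithmetic operations is polynomial in the same parameters and in the logarithm of the payoff range divided by $\epsilon$. The main step shows that, in such a game, every log-concave distribution on strategy pairs can be improved upon by a mixture of its own samples, by a margin that does not depend on the scale of the payoffs.

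## 1 Introduction

In the outlier noise model of De, Khanna, Li and NikpeySalekde [5], an adversary overwrites a function on a set of bounded volume. Suppose this volume equals that of a ball of radius $K$. For an $\alpha$-strongly convex, $\beta$-smooth function in dimension $d\gtrsim\log(\beta/\alpha)$, they locate the minimizer within distance $O(\sqrt{\beta/\alpha}\,K)$, and they prove that this order is optimal. Their query bound is polynomial in $\beta/\alpha$.

We ask whether *equilibria* can be computed under such noise. Without noise, the problem $\min_x\max_y f(x,y)$ reduces to minimizing the convex function $\max_y f(\cdot,y)$. With outliers this reduction is useless. The graph of best responses typically has volume zero, so the adversary can corrupt it together with a neighborhood. Averaging gradients over a ball, as in [5], requires regularity, and its sampling error grows with the strength of the interaction between the players. We give an algorithm that needs no control of either.

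**The model.** Let $X\subset\mathbb R^m$ and $Y\subset\mathbb R^n$ be convex bodies, with $m,n\ge1$. Put $Z=X\times Y$ and $d=m+n$. The function $f:Z\to[-M,M]$ is continuous, convex in $x$ and concave in $y$. The algorithm queries a fixed Borel function $\hat f$ such that $B=\{\hat f\ne f\}$ has volume at most $V$, where $0<V\le\mathrm{vol}\,Z$.

The algorithm knows $V$ and $M$. It can test membership in $X$ and $Y$ and draw uniform points from them, as is the case for balls and boxes. Time is counted in these operations and in real arithmetic operations, including $\exp$, $\log$ and square roots.

We judge a pair $\hat z=(\hat x,\hat y)$ by its set of profitable deviations,
$$\mathrm{Dev}_\epsilon(\hat z)\stackrel{\rm def}{=}\{(x,y)\in Z:\ f(\hat x,y)-f(x,\hat y)>\epsilon\}.$$
The difference in this definition is the sum of what the two players gain by switching unilaterally to $x$ and to $y$. Its maximum over $Z$ is the duality gap $\mathrm{Gap}(\hat z)$. In particular, $\mathrm{Dev}_0(\hat z)$ is empty exactly when $\hat z$ is a saddle point.

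### 1.1 Our results

**Theorem 1.1.** *There are an absolute constant $C$ and a randomized algorithm with the following property in the model above. Given $\epsilon>0$ and $\delta\in(0,1)$, let*
$$H\stackrel{\rm def}{=}\frac d\delta\Big(1+\log\frac{\mathrm{vol}\,Z}{V}\Big).$$
*With probability at least $1-\delta$, the algorithm returns $\hat z\in Z$ with*
$$\mathrm{vol}\,\mathrm{Dev}_\epsilon(\hat z)\le H^C\,V.$$
*It makes at most $H^C$ queries and runs in time $\mathrm{poly}(H,\log(2+M/\epsilon))$.*

Theorem 3.1 shows that $V/5$ cannot be beaten in the worst case. When volumes are expressed as radii of balls, as in [5], the two bounds differ by a factor $(5H^C)^{1/d}$. This factor is $1+o(1)$ whenever $\log H=o(d)$.

Convex minimization is the case where $Y=[0,1]$ and $f$ does not depend on $y$. The theorem then bounds the volume of $\{x:f(x)<f(\hat x)-\epsilon\}$.

The volume guarantee implies guarantees of the more usual kinds.

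**Corollary 1.2.** *When the algorithm of Theorem 1.1 succeeds,*
$$\mathrm{Gap}(\hat z)\le\epsilon+4M\,(H^CV/\mathrm{vol}\,Z)^{1/d}.$$

**Corollary 1.3.** *Let $f$ be defined on $\mathbb R^m\times\mathbb R^n$, with every $f(\cdot,y)$ and every $-f(x,\cdot)$ being $\alpha$-strongly convex and $\beta$-smooth. Let the corrupted volume be at most that of a radius-$K$ ball in $\mathbb R^d$. Suppose we are given $\alpha$, $K$, a point $z_0=(x_0,y_0)$ within distance $R_0\ge K$ of the saddle point $z^*$, and a bound $M$ on $|f|$ over $\mathcal B(x_0,2R_0)\times\mathcal B(y_0,2R_0)$. Put $H_0=(d/\delta)\log(3R_0/K)$. Then $H_0^{O(1)}$ queries suffice to find, with probability $1-\delta$, a point $\hat z$ with*
$$\|\hat z-z^*\|\le H_0^{O(1/d)}\sqrt{\beta/\alpha}\;K.$$
*The time is $\mathrm{poly}(H_0,\log(2+M/(\alpha K^2)))$.*

Thus, when $\log H_0=o(d)$, the distance bound of [5] holds for games with leading constant $1+o(1)$. Nothing is assumed about the mixed derivatives of $f$, and the number of queries does not depend on $\beta/\alpha$. On the other hand, our polynomials have large degree. For well-conditioned minimization, the algorithm of [5] is much faster.

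### 1.2 Overview of techniques

A query drawn from a density bounded by $1/W$ is corrupted with probability at most $V/W$. We therefore fix volumes $V_1,V_2$ with $V_1V_2=W=H^{O(1)}V$. We let each player use only distributions whose densities are at most about $1/V_1$ and $1/V_2$, respectively. The algorithm keeps a weighted list of past samples, and each player responds to the list with a Gibbs distribution whose density is capped. This device comes from smooth boosting [15, 1, 19].

The usual analysis of such dynamics needs a number of rounds polynomial in $M/\epsilon$. Here the relevant payoff differences can be arbitrarily small compared with $M$. Our main contribution is a step that lowers the potential by $H^{-O(1)}$ at every scale (Lemma 4.6). It rests on two observations.

First, a convex–concave game is a bi-affine game plus a remainder controlled by a single convex function (Lemma 4.4). Second, the two parts can be handled separately, with only samples of the current distribution (Lemma 4.5). The bi-affine part may be huge, but it sees only the mean of a mixture, and we place that mean exactly. Contracting the distribution slightly produces a gain in the remainder that dominates all errors. The algorithm never computes this decomposition. It only solves a convex feasibility problem over the samples.

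Stage I runs these dynamics for each split of $W$ between the players. Stage II combines the lists from two adjacent splits into one answer that is good for all splits.

## 2 Preliminaries

For $z=(x,y)$ and $w=(x',y')$, let
$$\Psi(z,w)\stackrel{\rm def}{=}f(x',y)-f(x,y').$$
Up to sign, this is the function of Nikaidô and Isoda [11]. It is *skew*, meaning $\Psi(z,w)=-\Psi(w,z)$. It is concave in $z$ and convex in $w$. We have $\mathrm{Dev}_\epsilon(z)=\{w:\Psi(z,w)+\epsilon<0\}$.

Throughout, $D\stackrel{\rm def}{=}\lceil C_0H\rceil$ for a sufficiently large absolute constant $C_0\ge2000$. In particular $D\ge2000d$. We clip oracle answers to $[-M,M]$. A distribution is *isotropic* if it has mean zero and identity covariance. We use the same symbol for a distribution and its density.

The first two facts are standard, and short proofs appear in Appendix B.

**Fact 2.1.** *Let $\pi$ be a log-concave density on a convex body, and let $u$ be bounded and convex there. Then $F(s)=\pi(u\le s)$ is log-concave, and $F(\mathbb E_\pi u)\ge1/e$.*

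**Fact 2.2.** *Let $\pi$ be an isotropic log-concave density on $\mathbb R^d$.*

1. *Its one-dimensional marginals have density at most $1$, and $\pi(\|w\|>s\sqrt d)\le e^{1-s}$.*
2. *If $\|c\|\le1/10$, then every closed halfspace containing $c$ has mass at least $1/4$, and $\pi(c)\ge4^{-(d+2)}\sup\pi$.*

The lazy ball walk for a density $\mu$ stays put with probability $1/2$. Otherwise it proposes a uniform point $x'$ of a ball around the current point $x$, and moves there with probability $\min(1,\mu(x')/\mu(x))$.

**Fact 2.3** (Lovász and Vempala [8]). *Let $\mu$ be a log-concave density on $\mathbb R^m$ and let $\eta\in(0,1/2)$.*

1. *The empirical covariance of $\mathrm{poly}(m/\eta)$ independent samples is within a factor $2$ of the covariance of $\mu$, with probability $1-\eta$.*
2. *Suppose the covariance of $\mu$ lies between $I/2$ and $2I$. With a suitable step radius $1/\mathrm{poly}(m/\eta)$, the lazy ball walk started from any density at most $5\mu$ is within total variation distance $\eta$ of $\mu$ after $\mathrm{poly}(m/\eta)$ steps.*

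**Fact 2.4** (Uniform convergence; see [17]). *For a class of sets of VC dimension $v$, a sample of size $O((v+\log(1/\gamma))/\eta^2)$ estimates all their probabilities within $\eta$, with probability $1-\gamma$.*

Halfspaces in $\mathbb R^k$ have VC dimension $k+1$. Taking preimages under a fixed map, or intersecting with a fixed set, does not increase VC dimension.

## 3 A lower bound

**Theorem 3.1.** *Suppose $X$ and $Y$ contain balls $X'$ and $Y'$ with $\mathrm{vol}(X'\times Y')=V$. There are $\epsilon>0$ and two continuous convex–concave functions $f_+,f_-$ that agree outside $X'\times Y'$, such that every $\hat z\in Z$ has $\mathrm{vol}\,\mathrm{Dev}_\epsilon(\hat z)\ge V/5$ for at least one of them.*

The oracle $\hat f=f_+$ is a legal corruption of both functions. Hence no algorithm achieves volume below $V/5$ with probability greater than $1/2$ on both. The proof is in Appendix C.

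## 4 Stage I: a fixed split of the volume

The lemmas of this section are proved in Appendix D.

### 4.1 Capped Gibbs distributions

For a continuous convex function $U$ on $X$ and a threshold $t$, define
$$\sigma_t(x)=\min(1,e^{t-U(x)}),\qquad N(t)=\int_X\sigma_t,\qquad \ell(t)=\log N(t),\qquad \mu_t=\sigma_t/N(t).$$
The density $\mu_t$ is log-concave and at most $1/N(t)$. The function $\ell$ is continuous and nondecreasing, with limits $-\infty$ and $\log\mathrm{vol}\,X$. It is concave by Prékopa's theorem [13]. Everything in this subsection applies equally to $Y$.

**Lemma 4.1.** *There is a procedure* CAP *that takes a target $a\le\log\mathrm{vol}\,X-1/2$, an accuracy $\eta\in(0,1/2)$, an integer $s\ge1$, and an oracle equal to $U$ outside a set of volume $v$. With $Q=ms(1+\log\mathrm{vol}\,X-a)/\eta$, it uses $\mathrm{poly}(Q)$ queries and time, and it returns a threshold $t$ and $s$ points. Its output is within total variation distance*
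$$\eta+\mathrm{poly}(Q)\,v\,e^{-a}$$
*of an* ideal *output. In an ideal output, $|\ell(t)-a|\le\eta$ and, given $t$, the points are independent samples from $\mu_t$.*

Our potential function is
$$\Phi_N(U)\stackrel{\rm def}{=}\sup\Big\{-\int\mu\log\mu-\int U\mu\ :\ \mu\text{ a probability density on }X,\ \mu\le1/N\Big\}.$$
It is nonincreasing in $N$, and $\Phi_N(0)\le\log\mathrm{vol}\,X$.

**Lemma 4.2.** *Let $N=N(t)$. Then $\Phi_N(U)\ge\log N-t$, and every continuous $u$ satisfies*
$$\Phi_N(U+u)\le\Phi_N(U)+\log\mathbb E_{\mu_t}e^{-u}.$$

Two thresholds give a lower bound on the average of $U$ over sets of many different sizes.

**Lemma 4.3.** *Let $L\ge1$, and suppose that $|\ell(t)-a|$ and $|\ell(t')-a-1|$ are at most $1/(10L)$. Then every measurable $S\subseteq X$ with $|\log\mathrm{vol}\,S-a|\le L$ satisfies*
$$\mathrm{avg}_S\,U\ge t+(t'-t)(\log\mathrm{vol}\,S-a-3).$$

### 4.2 A scale-free improvement step

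In this subsection, $Z$ may be any convex body in $\mathbb R^d$, and $\Psi$ may be any continuous skew function on $Z\times Z$ that is convex in its second argument.

**Lemma 4.4.** *Suppose $\mathcal B(0,1/10)\subseteq Z\subseteq\mathcal B(0,D)$. Then $\Psi=A+R$, where $A$ is skew and affine in each argument, and $\varphi\stackrel{\rm def}{=}R(0,\cdot)$ is convex and nonnegative. Moreover, with $E=\max_{\|c\|\le1/10}\varphi(c)$, all $z,w\in Z$ satisfy*
$$-2D^2\varphi(z)-8D^4E\ \le\ R(z,w)\ \le\ 2D^2\varphi(w)+8D^4E.\tag{1}$$

**Lemma 4.5.** *Let $\pi$ be an isotropic log-concave density on $Z\subseteq\mathcal B(0,D)$, and draw $D^2$ independent points $z_j\sim\pi$. With probability at least $1-e^{-D}$, there are a probability vector $p$ and a number $h\ge0$ such that $u=\sum_jp_j\Psi(z_j,\cdot)$ satisfies*
$$u\ge-h\ \text{ on }Z,\qquad\mathbb E_\pi\min(u,h)\ge\frac h{40D^{13}}.$$

We have no control over $h$, so the following procedure searches for the weights and their scale together. Put $\rho\stackrel{\rm def}{=}D^{-14}$.

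**Procedure IMPROVE$(\pi)$**

1. Draw independent samples $z_1,\dots,z_{D^2}$ and $w_1,\dots,w_{D^{60}}$ from $\pi$. Evaluate every $\Psi(z_j,w_i)$.
2. Write $u_p=\sum_jp_j(\Psi(z_j,\cdot)+\epsilon)$. Find $p\ge0$ such that
$$\sum_jp_j\le1/\epsilon,\qquad u_p(w_i)\ge-\rho\ \text{ for all }i,\qquad\mathrm{avg}_i\min(u_p(w_i),\rho)\ge4\rho^2.\tag{2}$$
3. Multiply $p$ by a factor in $(0,1]$ that makes the last inequality an equality. Return the points $z_j$ with weights $p_j$.

**Lemma 4.6.** *Let $\pi$ be any log-concave density on $Z$, and suppose $\Psi$ is evaluated correctly. With probability at least $1-D^{-40}$,* IMPROVE *finishes in time $\mathrm{poly}(D,\log(2+\max|\Psi|/\epsilon))$ and returns weights with*
$$\mathbb E_\pi\,e^{-u_p}\le1-\rho^2.$$

### 4.3 The algorithm

Let $C_1$ be a large absolute constant, to be fixed in the proof of Theorem 4.7. Set
$$L=\lfloor\log(\mathrm{vol}\,Z/V)-C_1\log D\rfloor,\qquad W=e^{-L}\,\mathrm{vol}\,Z.$$
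Then $D^{C_1}V\le W\le eD^{C_1}V$. If $L<8$, then $\mathrm{vol}\,Z\le D^{O(1)}V$ and any output satisfies Theorem 1.1. We therefore assume $L\ge8$.

The splits of $W$ are given by
$$a_i=\log\mathrm{vol}\,X-i,\qquad b_i=\log\mathrm{vol}\,Y-(L-i),$$
so that $a_i+b_i=\log W$.

A *list* $\lambda$ is a finite family of points $z_j=(x_j,y_j)\in Z$ with weights $p_j\ge0$. It defines the convex functions
$$U_1(x)=\sum_jp_jf(x,y_j),\qquad U_2(y)=\sum_jp_j\big(\epsilon-f(x_j,y)\big).$$
For $w=(x,y)$, their sum is
$$U_\lambda(w)\stackrel{\rm def}{=}U_1(x)+U_2(y)=\sum_jp_j\big(\Psi(z_j,w)+\epsilon\big).$$
The algorithm evaluates these functions with $\hat f$ in place of $f$.

**Algorithm SADDLESTAGEI$(i)$**, for $2\le i\le L-2$. All calls of CAP use $\eta=D^{-40}$ and $s=D^2+D^{60}$.

1. Start with the empty list $\lambda$.
2. For $k=0,1,\dots,D^{29}$:
   - Run CAP on $U_1$ with target $a_i+2k\eta$, and on $U_2$ with target $b_i+2k\eta$. Let $t_1,t_2$ be the thresholds.
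   - If $t_1+t_2\ge0$, go to Line 3.
   - Otherwise, pair up the two sets of samples, run IMPROVE on the pairs, and append its output to $\lambda$.
3. Run CAP on $U_1$ and $U_2$ with targets $a_i+1$ and $b_i+1$. Call the thresholds $t_1+\tau_1$ and $t_2+\tau_2$.
4. Return $\theta_i=\tau_1/(\tau_1+\tau_2)$, and the list $\lambda_i$ obtained from $\lambda$ by dividing all weights by $\tau_1+\tau_2$.

If a step is undefined or exceeds its time bound, or if the loop runs out, the whole algorithm stops and outputs an arbitrary point.

**Theorem 4.7.** SADDLESTAGEI *makes $D^{O(1)}$ queries and runs in time $\mathrm{poly}(D,\log(2+M/\epsilon))$. With probability at least $1-D^{-2}$, the list $\lambda_i$ has positive total weight, $\theta_i\in(0,1)$, and every measurable $S_1\times S_2\subseteq Z$ of volume at least $W$ satisfies*
$$\mathrm{avg}_{S_1\times S_2}\,U_{\lambda_i}\ \ge\ \theta_i(\log\mathrm{vol}\,S_1-a_i-3)+(1-\theta_i)(\log\mathrm{vol}\,S_2-b_i-3).\tag{3}$$

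*Proof.* The query and time bounds follow from Lemmas 4.1 and 4.6, since $L+1\le D$.

*The ideal run.* Suppose first that every call of CAP gives its ideal output and that IMPROVE reads the true $f$. The paired samples then come from a log-concave product distribution. Assume also that every call of IMPROVE satisfies Lemma 4.6, which fails with probability at most $D^{-10}$.

Let $N_1,N_2$ be the normalizers of the two capped Gibbs distributions in round $k$. Put $\Phi^{(k)}=\Phi_{N_1}(U_1)+\Phi_{N_2}(U_2)$. The targets grow by $2\eta$ per round and are met within $\eta$, so $N_1$ and $N_2$ never decrease. The increment $u_p$ is a function of $x$ plus a function of $y$, so $\mathbb E e^{-u_p}$ factors over the two players. Lemmas 4.2 and 4.6 therefore give
$$\Phi^{(k)}\le\Phi^{(0)}-k\rho^2\le\log W+L-k\rho^2.$$
If round $k$ has $t_1+t_2<0$, then Lemma 4.2 also gives $\Phi^{(k)}>\log(N_1N_2)>\log W-1$. This forces $k<(L+1)\rho^{-2}\le D^{29}$, so Line 3 is reached.

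It is not reached in round $0$, since there $U_1=U_2=0$ and both thresholds are negative. Hence the list has positive weight.

At Line 3, all four values of $\ell$ are within $3D^{-11}\le1/(10L)$ of $a_i$, $a_i+1$, $b_i$ and $b_i+1$, respectively. In particular $\tau_1,\tau_2>0$. If $\mathrm{vol}(S_1\times S_2)\ge W$, then $\log\mathrm{vol}\,S_1$ and $a_i$ both lie in $[\log\mathrm{vol}\,X-L,\ \log\mathrm{vol}\,X]$, and similarly for $S_2$. Apply Lemma 4.3 to both players, add, use $t_1+t_2\ge0$, and divide by $\tau_1+\tau_2$. This yields (3).

*The outliers.* We couple the real run to the ideal run, one call at a time. In the ideal run, each sampled $x$ has density at most $2e^{-a_i}$, and each sampled $y$ has density at most $2e^{-b_i}$.

The oracle for $U_1$ is wrong only on the union of the slices $\{x:(x,y_j)\in B\}$, taken over the points of the list. By Fubini's theorem, each slice has expected volume at most $2e^{-b_i}V$. Apply Lemma 4.1 conditionally on the list and take expectations. Each call of CAP on $U_1$ then breaks the coupling with probability at most
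$$D^{-40}+D^{O(1)}e^{-a_i}e^{-b_i}V=D^{-40}+D^{O(1)}V/W.$$
The same holds for $U_2$. Each query of IMPROVE combines an $x$-sample with an independent $y$-sample, so it lies in $B$ with probability at most $4V/W$.

The total failure probability is therefore at most $D^{-9}+D^{O(1)}V/W$. The exponent $O(1)$ does not depend on $C_1$, because $L\le D$. Choosing $C_1$ large makes the total at most $D^{-2}$. $\square$

## 5 Stage II: combining the splits

The right side of (3) depends only on $\mathrm{vol}(S_1\times S_2)$ when $\theta_i=1/2$. We reach this value by interpolation.

**Algorithm SADDLESTAGEII**

1. Run SADDLESTAGEI$(i)$ for $i=2,\dots,L-2$. Let $\lambda_1$ and $\lambda_{L-1}$ be empty, and set $\theta_1=1$ and $\theta_{L-1}=0$.
2. Choose $i$ with $\theta_i\ge1/2>\theta_{i+1}$, and $\omega\in(0,1]$ with $\omega\theta_i+(1-\omega)\theta_{i+1}=1/2$.
3. Form the list $\lambda=\omega\lambda_i+(1-\omega)\lambda_{i+1}$ and return its weighted mean $\hat z$.

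*Proof of Theorem 1.1.* With probability at least $1-LD^{-2}\ge1-\delta$, all calls satisfy Theorem 4.7. Assume that they do.

Inequality (3) also holds for $i=1$ and $i=L-1$, where its left side is zero and its right side is negative. The list $\lambda$ has positive total weight $\bar p$. Indeed, only the two extreme lists are empty, they are not adjacent, and neither has $\theta=1/2$.

We have $a_{i+1}\le a_i$, $b_i\le b_{i+1}$ and $a_i+b_{i+1}=\log W+1$. Averaging the two instances of (3) shows that every rectangle of volume at least $W$ satisfies
$$\mathrm{avg}_{S_1\times S_2}\,U_\lambda\ \ge\ \tfrac12\big(\log\mathrm{vol}(S_1\times S_2)-\log W-7\big).$$
By concavity of $\Psi$ in its first argument, $U_\lambda\le\bar p\,(\Psi(\hat z,\cdot)+\epsilon)$. So $U_\lambda$ is negative on $\mathrm{Dev}_\epsilon(\hat z)$. It follows that every rectangle contained in $\mathrm{Dev}_\epsilon(\hat z)$ has volume at most $e^7W$.

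For $x\in X$, define
$$S_1(x)=\{x':f(x',\hat y)\le f(x,\hat y)\},\qquad S_2(x)=\{y:(x,y)\in\mathrm{Dev}_\epsilon(\hat z)\}.$$
Their product lies in $\mathrm{Dev}_\epsilon(\hat z)$. Hence $\mathrm{vol}\,S_2(x)\le\min(\mathrm{vol}\,Y,\ e^7W/\mathrm{vol}\,S_1(x))$. Also, for every $v$, the set of $x$ with $\mathrm{vol}\,S_1(x)\le v$ has volume at most $v$. Therefore
$$\mathrm{vol}\,\mathrm{Dev}_\epsilon(\hat z)=\int_X\mathrm{vol}\,S_2(x)\,dx\le\int_0^{\mathrm{vol}X}\min\Big(\mathrm{vol}\,Y,\frac{e^7W}v\Big)dv=e^7W(L-6).$$
Since $H\ge2$, we have $D=H^{O(1)}$, so this is at most $H^{O(1)}V$. The query and time bounds follow from Theorem 4.7. $\square$

Corollaries 1.2 and 1.3 are proved in Appendix E.

## 6 Future directions

A polynomial gap in volume remains between Theorems 1.1 and 3.1, and we do not know whether $O(V)$ is attainable for games. We have made no attempt to reduce the degree of the query bound. It is also open whether an analogous result holds for general monotone variational inequalities, where the oracle provides no convex function like $\Psi(z,\cdot)$.

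## A Other related work

Without outliers, cutting-plane methods solve convex–concave games at a linear rate [10], and zeroth-order gradient methods are also available [9]. Convex minimization with small errors at every point is studied in [2, 14, 16]. The corruption models of [12, 18] limit the number or total size of wrong answers over a run. In our model, an algorithm that stays inside $B$ receives a wrong answer to every query.

Our solution concept is close in spirit to the smooth Nash equilibria of Daskalakis, Golowich, Haghtalab and Shetty [4], in which players may deviate only to distributions of relative density at most $1/\sigma$. For general games with a fixed number of players, they use $\mathrm{poly}(1/\sigma,1/\epsilon)$ queries. Convexity lets us take the analogous parameter $V/\mathrm{vol}\,Z$ exponentially small, with no dependence on $\epsilon$ in the query bound.

Several of our tools are borrowed. Solving games by exponential weights goes back to [6]. Capped weights and their entropy analysis (Lemma 4.2) come from boosting [15, 1, 19]. The procedure CAP adapts the standard method of sampling through a shrinking sequence of log-concave distributions [3, 8].

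## B Missing proofs from Section 2

*Proof of Fact 2.1.* The function $\pi(w)\mathbf 1[u(w)\le s]$ is log-concave in $(w,s)$. Its marginal $F$ is therefore log-concave [13]. The random variable $F(u(w))$ stochastically dominates a uniform variable on $[0,1]$. By Jensen's inequality, $\log F(\mathbb Eu)\ge\mathbb E\log F(u)\ge-1$. $\square$

*Proof of Fact 2.2.* Item 1 is proved in [8, Section 5].

For Item 2, Fact 2.1 gives mass at least $1/e$ to every halfspace through the origin. Moving its boundary by $1/10$ loses mass at most $1/10$, and $1/e-1/10>1/4$.

The set $\{\pi>\pi(c)\}$ is convex and misses $c$, so $\{\pi\le\pi(c)\}$ has mass at least $1/4$. Integrating the inequality $\sqrt{\pi(z)\pi(z_0)}\le\pi((z+z_0)/2)$ over $z$ gives $\int\sqrt\pi\le2^d/\sqrt{\sup\pi}$. Hence
$$\tfrac14\le\sqrt{\pi(c)}\int\sqrt\pi\le2^d\sqrt{\pi(c)/\sup\pi}.\qquad\square$$

## C Missing proofs from Section 3

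*Proof of Theorem 3.1.* Center $X'$ and $Y'$ at the origin. Let $X_0,Y_0$ be the concentric balls with $95\%$ of their volumes, and let $r_1,r_2$ be their radii. Take a smooth function $\chi_1$ with values in $[0,1]$ that equals $1$ on $X_0$ and vanishes outside $X'$. Take $\chi_2$ similarly for $Y_0$ and $Y'$.

Put $g_1(x)=(\|x\|^2-r_1^2)_+$ and $g_2(y)=(\|y\|^2-r_2^2)_+$. Writing $x_1,y_1$ for first coordinates, define for $\varsigma=\pm1$
$$f_\varsigma(x,y)=g_1(x)-g_2(y)+\varsigma\tau\,\chi_1(x)\chi_2(y)(x_1-y_1).$$
As a function of $x$, the last term is affine on $X_0$. For small $\tau>0$, its Hessian has norm at most $1$ everywhere. The convex function $g_1$ has Hessian $2I$ outside $X_0$. Thus $f_\varsigma$ is convex in $x$, and likewise it is concave in $y$.

Choose $s>0$ so that the caps $\{x_1\ge s\}$ and $\{y_1\ge s\}$ contain at least $48\%$ of $X_0$ and of $Y_0$. Choose $0<\epsilon<\min_X(g_1+\tau s\chi_1)$, which is possible because this continuous function is positive.

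Given $\hat z$, choose the sign $\varsigma$ so that $\varsigma(\chi_1(\hat x)\hat x_1+\chi_2(\hat y)\hat y_1)\ge0$. Let $(x,y)\in X_0\times Y_0$ satisfy $\varsigma x_1\le-s$ and $\varsigma y_1\le-s$. Then
$$\begin{aligned}f_\varsigma(x,\hat y)-f_\varsigma(\hat x,y)&\le-g_1(\hat x)-g_2(\hat y)+\varsigma\tau\big(\chi_2(\hat y)x_1+\chi_1(\hat x)y_1\big)&&\text{(choice of }\varsigma)\\&\le-g_1(\hat x)-\tau s\chi_1(\hat x)<-\epsilon.\end{aligned}$$
These pairs have volume at least $(0.95\cdot0.48)^2V>V/5$. $\square$

## D Missing proofs from Section 4

**Proof of Lemma 4.1.** Let $\Delta=\log\mathrm{vol}\,X-a$, $r=\lceil2\Delta\rceil$ and $q=e^{-\Delta/r}\in[e^{-1/2},e^{-1/4}]$. Set $t_0=+\infty$, so that $\mu_{t_0}$ is uniform on $X$.

For $j=0,\dots,r-1$, draw $\mathrm{poly}(Q)$ samples from $\mu_{t_j}$ and record their empirical covariance. Choose $t_{j+1}<t_j$ so that the sample mean of $\sigma_{t_{j+1}}/\sigma_{t_j}$ equals $q$. This equation is monotone and piecewise linear in $e^{t_{j+1}}$. At the end, return $t_r$ and $s$ fresh samples from $\mu_{t_r}$.

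To draw one sample from $\mu_{t_{j+1}}$, draw one point $x$ from $\mu_{t_j}$ and accept it with probability $\sigma_{t_{j+1}}(x)/\sigma_{t_j}(x)$. If it is rejected, run the ball walk for $\mu_{t_j}$ from $x$, in coordinates where the recorded covariance is the identity. Test the endpoint in the same way, and repeat. Abort after $\mathrm{poly}(Q)$ rejections. A draw at level $j+1$ uses only one draw at level $j$, so the total cost is $\mathrm{poly}(Q)$.

Consider an idealized execution that reads the true $U$ and replaces the endpoint of every walk by a fresh exact sample. All its accepted points are exact, independent samples. With probability $1-\eta/2$, the following hold:

- no abort occurs;
- all covariances are accurate within a factor $2$ (Fact 2.3);
- each ratio $N(t_{j+1})/N(t_j)$ lies between $qe^{-\eta/(100r)}$ and $qe^{\eta/(100r)}$.

For the last item, apply Hoeffding's inequality at the two thresholds where the true ratio takes these extreme values, and use monotonicity. The last item implies $|\ell(t_r)-a|\le\eta$.

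Now couple the real execution to the idealized one, walk by walk, for as long as these conditions hold. Each acceptance probability lies in $[0.6,0.8]$. So in the idealized execution each walk starts from a density at most $5\mu_{t_j}$. By stationarity, every later position of the uncorrupted walk has density at most $5\mu_{t_j}\le6e^{-a}$.

A proposal is a position plus independent noise, so its density is also at most $6e^{-a}$. The same bound holds for the uniform draws from $X$. Thus each query is corrupted with probability at most $6ve^{-a}$.

Finally, by Fact 2.3, walks of length $\mathrm{poly}(Q)$ make the total variation errors of all endpoints sum to at most $\eta/2$. Only the endpoint of a walk is used afterwards, so adding these errors proves the lemma. $\square$

**Proof of Lemma 4.2.** We have $\log\mu_t=-\log N-(U-t)_+$. So every density $\mu\le1/N$ satisfies
$$-\int\mu\log\mu-\int U\mu=\log N-t+\int(t-U)_+\,\mu-\mathrm{KL}(\mu\|\mu_t).$$
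The last integral is largest for $\mu=\mu_t$, because $\mu_t=1/N$ wherever $U<t$. Hence $\mu_t$ attains $\Phi_N(U)$, which gives the first claim. It also follows that the left side is at most $\Phi_N(U)-\mathrm{KL}(\mu\|\mu_t)$. The second claim now follows from the inequality $-\mathrm{KL}(\mu\|\mu_t)-\int u\mu\le\log\mathbb E_{\mu_t}e^{-u}$. $\square$

**Proof of Lemma 4.3.** Put $a'=\log\mathrm{vol}\,S$, and let $x$ be uniform in $S$. Since $\mathrm{vol}\{U\le s\}\le N(s)$ for all $s$, we have $\Pr[\ell(U(x))\le\gamma]\le e^{\gamma-a'}$ for all $\gamma<a'$. Hence $\mathbb E\,\ell(U(x))\ge a'-1$. By concavity of $\ell$,
$$\ell(\mathrm{avg}_S\,U)\ge a'-1.$$

Put $r=a'-a-3$ and $s=t+r(t'-t)$, noting that $t'>t$. If $r\notin(0,1)$, concavity gives
$$\ell(s)\le\ell(t)+r\big(\ell(t')-\ell(t)\big)\le a+r+\frac{1+2|r|}{10L}<a+r+2.$$
If $r\in(0,1)$, then $\ell(s)\le\ell(t')<a+r+2$. In both cases $\ell(s)<a'-1$. Since $\ell$ is nondecreasing, $\mathrm{avg}_S\,U>s$. $\square$

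**Proof of Lemma 4.4.** Let $g$ be a subgradient of $\Psi(0,\cdot)$ at $0$, and put $v_i=e_i/10$. Define a skew-symmetric matrix $\Gamma$ by $v_i^\top\Gamma v_j=\Psi(v_i,v_j)-g^\top(v_j-v_i)$. Set
$$A(z,w)=g^\top(w-z)+z^\top\Gamma w,\qquad R=\Psi-A.$$
Then $R$ is skew, concave in $z$ and convex in $w$, and $R(v_i,v_j)=0$. Since $\Psi(0,0)=0$, we have $\varphi(w)=\Psi(0,w)-g^\top w\ge0$. In addition, $R(0,\pm v_j)\le E$ and $R(\pm v_i,0)\ge-E$.

Fix $i,j$, and write $r_1=R(v_i,-v_j)$, $r_2=R(-v_i,v_j)$ and $r_3=R(-v_i,-v_j)$. Taking midpoints gives
$$\begin{aligned}r_1&\ge-2E,&r_2+r_3&\ge-2E&&\text{(convexity in }w),\\r_2&\le2E,&r_1+r_3&\le2E&&\text{(concavity in }z).\end{aligned}$$
Hence $|r_3|\le4E$ and $r_1\le6E$. Let $O$ be the convex hull of the points $\pm v_i$. By convexity, $R(v,\cdot)\le6E$ on $O$ for every vertex $v$ of $O$.

Put $k=D^2$. For $w\in Z$, the point $-w/k$ has norm at most $1/D\le1/(10\sqrt d)$, so it lies in $O$. The origin is a convex combination of $w$ and $-w/k$. Thus, for each vertex $v$,
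$$R(v,w)\ge(1+k)R(v,0)-kR(v,-w/k)\ge-8kE.$$
By concavity, $R(z',w)\ge-8kE$ for all $z'\in O$. Applying the same reasoning to the first argument gives, for all $z\in Z$,
$$R(z,w)\le(1+k)R(0,w)-kR(-z/k,w)\le2k\varphi(w)+8k^2E.$$
This is the upper bound in (1). The lower bound follows because $R$ is skew. $\square$

**Proof of Lemma 4.5.** By Fact 2.2, $Z$ contains $\mathcal B(0,1/10)$. Take $A,R,\varphi,E$ from Lemma 4.4.

*Step 1: truncating the remainder.* Choose $S\ge0$ with $\pi(\varphi\le S)\ge1-D^{-8}$ and $\pi(\varphi\ge S)\ge D^{-8}$. Define
$$\mathcal C=\{\varphi\le S\},\qquad J=\mathbb E_\pi\min(\varphi,S),\qquad S'=10D^4S.$$
The set $\mathcal C$ is convex, and $J\ge D^{-8}S$.

For $\|c\|\le1/10$, the convex set $\{\varphi<\varphi(c)\}$ misses $c$. So $\pi(\varphi\ge\varphi(c))\ge1/4$ by Fact 2.2. It follows that $E\le S$ and $E\le4J$. By (1),
$$R(z,w)\le S'\ \text{ if }w\in\mathcal C,\qquad R(z,w)\ge-S'\ \text{ if }z\in\mathcal C.$$

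Define the concave function
$$G(z)\stackrel{\rm def}{=}\mathbb E_{w\sim\pi}\min(R(z,w),S').$$
We have $G(0)\ge J$. By (1), $G\ge-10D^4E\ge-40D^4J$ on $\mathcal B(0,1/10)$. Concavity then gives
$$G(c)\ge(1-D^{-5})J-40J/D\ge J/2\qquad\text{whenever }\|c\|\le D^{-5}/10.\tag{4}$$

Let $\pi_{\mathcal C}$ be $\pi$ conditioned on $\mathcal C$. In $\mathbb E_{\pi_{\mathcal C}}G$, the pairs with $w\in\mathcal C$ contribute zero, since there $R\le S'$ and $R$ is skew. The remaining $w$ have mass at most $D^{-8}$. Using (1) and $\mathbb E_{\pi_{\mathcal C}}\varphi\le2J$, we get
$$\mathbb E_{\pi_{\mathcal C}}G\ge-D^{-8}(4D^2J+32D^4J)\ge-36D^{-4}J.\tag{5}$$
Since $\pi$ has mean zero, the mean $\bar z$ of $\pi_{\mathcal C}$ has norm at most $2D^{-7}$.

*Step 2: choosing the mean.* Apply the minimax theorem to $A$ on the ball $\mathcal B(0,D^{-7})$. Because $A(w,w)=0$, there is a point $q$ of this ball such that $A(q,\cdot)\ge0$ on the whole ball. The affine function $A(q,\cdot)$ vanishes at $q$, so $A(q,w)=s^\top(w-q)$ for some vector $s$. Minimizing over the ball gives the first of the following two bounds, and the second is immediate:
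$$\mathbb E_{w\sim\pi}A(q,w)=A(q,0)\ge D^{-7}\|s\|,\qquad|A(q,\cdot)|\le2D\|s\|\ \text{ on }Z.\tag{6}$$

*Step 3: a contracted distribution with mean $q$.* Let $c=D\big(q-(1-1/D)\bar z\big)$. Then $\|c\|\le3D^{-6}\le D^{-5}/10$, and $c\in\mathcal C$. Let $\pi'$ be the law of
$$z'=(1-1/D)z+c/D,\qquad z\sim\pi_{\mathcal C}.$$
This distribution is log-concave, is supported in $\mathcal C$, and has mean $q$. By concavity of $G$, (4) and (5),
$$\mathbb E_{\pi'}G\ge\frac J{2D}-\frac{36J}{D^4}\ge\frac J{4D}.$$
By log-concavity and Fact 2.2,
$$\pi(z')\ge\pi(z)^{1-1/D}\pi(c)^{1/D}\ge4^{-(d+2)/D}\pi(z).$$
We also have $\pi'(z')=(1-1/D)^{-d}\pi(z)/\pi(\mathcal C)$. Since $D\ge2000d$, it follows that $\pi'\le1.01\,\pi$.

*Step 4: passing to the sample.* For $\xi\in\mathbb R^d$ and $\tau\ge0$, consider the set
$$\Big\{z\in\mathcal C:\ \xi^\top(z-q)+\tau\big(G(z)-\tfrac J{4D}\big)\ge0\Big\}.$$
The function defining it is concave and has nonnegative mean under $\pi'$. By Fact 2.1, the set has $\pi'$-mass at least $1/e$, and hence $\pi$-mass at least $1/3$. These sets form a class of VC dimension at most $d+2$. By Fact 2.4, with probability at least $1-e^{-D}$, each of them contains a sample point.

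In that event, no hyperplane strictly separates $(q,J/(4D))$ from the nonempty closed convex set
$$\mathrm{conv}\{(z_j,G(z_j)):z_j\in\mathcal C\}+\{0\}\times(-\infty,0].$$
So there is a probability vector $p$, supported on the samples in $\mathcal C$, such that
$$\sum_jp_jz_j=q,\qquad\sum_jp_jG(z_j)\ge\frac J{4D}.$$

For this $p$, we have $u(w)=A(q,w)+\sum_jp_jR(z_j,w)$. Put $h=2D\|s\|+S'$. Then $u\ge-h$ on $Z$. The function $A(q,w)+\sum_jp_j\min(R(z_j,w),S')$ is at most $u(w)$ and at most $h$. Taking its expectation,
$$\begin{aligned}\mathbb E_\pi\min(u,h)&\ge D^{-7}\|s\|+\frac J{4D}&&\text{(by (6))}\\&\ge\frac{2D\|s\|}{2D^8}+\frac{S'}{40D^{13}}&&(J\ge D^{-8}S)\\&\ge\frac h{40D^{13}}.&&\square\end{aligned}$$

**Proof of Lemma 4.6.** The procedure does not depend on the choice of affine coordinates, so assume that $\pi$ is isotropic.

*The system (2) is feasible.* Let $\pi_0$ be $\pi$ conditioned on $Z_0=Z\cap\mathcal B(0,D/14)$. By Fact 2.2, $\pi(Z_0)\ge1-e^{-\sqrt D}$. The marginals of $\pi_0$ have density at most $2$, and hence variance at least $1/48$. So in the isotropic coordinates of $\pi_0$, the body $Z_0$ contains the origin and has diameter at most $\sqrt{48}\,D/7<D$.

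Except with probability $2D^{60}e^{-\sqrt D}$, all samples lie in $Z_0$. Given this, they are independent samples from $\pi_0$. Take $p$ and $h$ from Lemma 4.5 for $\pi_0$, and put $p^*=\rho p/(2(h+\epsilon))$. Then $\sum_jp_j^*\le1/(2\epsilon)$, $u_{p^*}\ge-\rho/2$ on $Z_0$, and
$$\mathbb E_{\pi_0}\min(u_{p^*},\rho/2)\ge\frac\rho{80D^{13}}\ge16\rho^2.$$
By Hoeffding's inequality, the corresponding average over the $w_i$ is at least $8\rho^2$, except with probability $e^{-D}$.

Thus (2) holds at $p^*$. It continues to hold if each coordinate is increased by at most $\rho^2/(D^2(\max|\Psi|+\epsilon))$. The feasible region is convex, lies in a cube of side $1/\epsilon$, and contains a cube of the side just given. The ellipsoid method [7] finds a feasible point within the stated time.

*Every solution makes progress.* Given the $z_j$, the sets $\{w:u_p(w)\le s\}$ form a class of VC dimension at most $D^2+1$. Put $\zeta=\rho^2/10$. By Fact 2.4, except with probability $e^{-D}$, the points $w_i$ estimate the $\pi$-masses of all these sets within $\zeta$.

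Let $u=u_p$ for the returned weights, and let $F(s)=\pi(u\le s)$. Let $\bar u$ be $u$ clipped to $[-\rho,\rho]$. On the points $w_i$, we have $u\ge-\rho$ and the average of $\bar u$ is exactly $4\rho^2$. So at most a fraction $1/2+2\rho$ of them have $u>\rho$. Consequently
$$F(s)\le\zeta\ \text{ for }s<-\rho,\qquad F(\rho)\ge1/3,\qquad\mathbb E_\pi\bar u\ge4\rho^2-2\rho\zeta.$$
Since $F$ is log-concave (Fact 2.1), the first two bounds imply that for all $s>0$,
$$F(-\rho-s)\le\zeta(3\zeta)^{s/(2\rho)}\le\zeta e^{-2s}.$$
Therefore
$$\begin{aligned}\mathbb E_\pi e^{-u}&\le\mathbb E_\pi e^{-\bar u}+\int_0^\infty e^{\rho+s}F(-\rho-s)\,ds\\&\le1-\mathbb E_\pi\bar u+\rho^2+2\zeta&&(e^{-v}\le1-v+v^2\text{ for }|v|\le1)\\&\le1-\rho^2.\end{aligned}$$
The failure probabilities sum to at most $2D^{60}e^{-\sqrt D}+3e^{-D}$. This is at most $D^{-40}$ when $C_0$ is large. $\square$

## E Missing proofs from Section 5

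**Proof of Corollary 1.2.** Assume $\mathrm{Gap}(\hat z)>\epsilon$, and let $w^*$ minimize $\Psi(\hat z,\cdot)$ on $Z$. The values of this convex function lie in an interval of length $4M$. So for $s\in[0,1]$, it is at most $-\mathrm{Gap}(\hat z)+4Ms$ on the set $w^*+s(Z-w^*)$. This set has volume $s^d\,\mathrm{vol}\,Z$, and it lies in $\mathrm{Dev}_\epsilon(\hat z)$ whenever $s<(\mathrm{Gap}(\hat z)-\epsilon)/(4M)$. Comparing with the bound $H^CV$ proves the claim. $\square$

**Proof of Corollary 1.3.** A finite convex–concave function on $\mathbb R^m\times\mathbb R^n$ is continuous. Take $X=\mathcal B(x_0,2R_0)$, $Y=\mathcal B(y_0,2R_0)$ and $\epsilon=\alpha K^2/d$. Then $Z$ contains $\mathcal B(z^*,R_0)$, and $\log(\mathrm{vol}\,Z/V)\le d\log(3R_0/K)$. Hence $H=H_0^{O(1)}$.

Put $\gamma=(2H^C)^{1/d}$. If $R_0\le\gamma K$, return $z_0$. Otherwise return the point $\hat z$ of Theorem 1.1, and let $r=\|\hat z-z^*\|$.

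The function $\Psi(z^*,\cdot)$ is $\alpha$-strongly convex, with minimum $0$ at $z^*$. Since $\Psi$ is skew, $\Psi(\hat z,z^*)\le-\alpha r^2/2$. The function $\Psi(\hat z,\cdot)$ is $\beta$-smooth. If $g$ is its gradient at $z^*$, then
$$\Psi(\hat z,z^*+v)\le-\tfrac\alpha2r^2+g^\top v+\tfrac\beta2\|v\|^2.$$

Suppose $\alpha r^2>2\epsilon$. Restricting to $g^\top v\le0$ shows that $\mathrm{Dev}_\epsilon(\hat z)$ contains half of an open ball of radius
$$\min\Big(R_0,\ \sqrt{(\alpha r^2-2\epsilon)/\beta}\Big).$$
This half-ball has volume at most $H^CV$, so its radius is at most $\gamma K<R_0$. In either case, therefore,
$$r^2\le\frac\beta\alpha\gamma^2K^2+\frac{2K^2}d\le e^{2/d}\gamma^2\,\frac\beta\alpha K^2.$$
Since $e^{1/d}\gamma=H_0^{O(1/d)}$, the corollary follows. $\square$
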